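\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[The $p+s$ phase diagram at zero temperature]{A short proof of the zero-temperature phase diagram of the spherical $p+s$ spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Auffinger--Zhou classification of the zero-temperature Parisi measures of the spherical $p+s$ model without external field, and we identify the phase at each transition point. The mixing parameter is replaced by the length of the interval on which the variational problem is posed. The order of the phases then follows from Rolle's theorem and from gluing two solutions. The only input from spin glass theory is the Chen--Sen description of the minimizer.
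\end{abstract}

\maketitle

\section{Introduction and main results}

Fix integers $s\ge p\ge2$ and a number $\lambda\in[0,1]$. The spherical $p+s$ model is the centered Gaussian field $H_N$ on the sphere $S_N\subset\mathbb R^N$ of radius $\sqrt N$ such that
\[
\mathbb E H_N(\sigma^1)H_N(\sigma^2)=N\xi_\lambda\big(\sigma^1\cdot\sigma^2/N\big),
\qquad \xi_\lambda(x)=\lambda x^p+(1-\lambda)x^s .
\]
Write $\mathcal K$ for the set of finite measures $\nu(dx)=\gamma(x)\,dx+\kappa\delta_1(dx)$ on $[0,1]$, with $\kappa>0$ and with $\gamma\ge0$ nondecreasing and right-continuous on $[0,1)$. By \cite{CS,JT}, the ground state energy $N^{-1}\max_{S_N}H_N$ converges to the minimum over $\mathcal K$ of
\[
\mathcal Q(\nu)=\frac12\Big(\int_0^1\xi'(x)\,\nu(dx)+\int_0^1\frac{dx}{\nu([x,1])}\Big),
\qquad \xi=\xi_\lambda .
\]
The minimizer $\nu_P$ is unique and is called the Parisi measure at zero temperature. The phases are named after the shape of its density $\gamma_P$.

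\begin{definition}[RS, $k$-RSB, FRSB]
The model is RS if $\gamma_P=0$. It is $k$-RSB if $\gamma_P$ is a positive step function with exactly $k$ values. It is FRSB if $\gamma_P$ is continuous and strictly increasing on $[0,1)$.
\end{definition}

\begin{definition}[1-FRSB, 2-FRSB]
The model is 1-FRSB if, for some $q\in(0,1)$, the density $\gamma_P$ is a positive constant on one of $[0,q)$ and $[q,1)$, and is continuous and strictly increasing on the other. It is 2-FRSB if, for some $0<q_1<q_2<1$, the density is a positive constant on each of $[0,q_1)$ and $[q_2,1)$, and is continuous and strictly increasing on $[q_1,q_2)$.
\end{definition}

Auffinger and Zhou \cite[Theorems 1--4]{AZ} found the phase for all $p$, $s$ and $\lambda$. The purpose of this paper is to prove their four theorems by a simpler method. We begin with $p=2$. The function
\[
J(z)=\int_0^1\frac{1-u}{1+zu}\,du=\frac{1+z}{z^2}\log(1+z)-\frac1z,\qquad z\ge0,
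\]
has negative derivative and decreases from $1/2$ to $0$. With $z$ determined by $J(z)=1/\xi_\lambda'(1)$, put
\[
\bar\lambda_{1\to1F}=\inf\{\lambda\in[0,1]:2\lambda z\ge s(1-\lambda)\},
\qquad
\bar\lambda_{1F\to F}=\frac{s^2(s-1)}{(s-2)(s^2+s+6)} .
\]

\begin{theorem}\label{t1}
Let $p=2$. If $s\ge4$, then $0<\bar\lambda_{1\to1F}<\bar\lambda_{1F\to F}<1$ and the model is
\begin{enumerate}
\item[(i)] 1-RSB for $\lambda\in[0,\bar\lambda_{1\to1F}]$,
\item[(ii)] 1-FRSB for $\lambda\in(\bar\lambda_{1\to1F},\bar\lambda_{1F\to F})$,
\item[(iii)] FRSB for $\lambda\in[\bar\lambda_{1F\to F},1)$,
\item[(iv)] RS for $\lambda=1$.
\end{enumerate}
If $s=3$, both constants equal $1$, and the model is 1-RSB for $\lambda<1$ and RS for $\lambda=1$.
\end{theorem}

For $p>2$ the answer involves three functions of $\lambda$. With all derivatives taken at $x=1$, they are
\begin{gather*}
\Psi(\lambda)=1-\frac{\xi_\lambda'-1}{\xi_\lambda''}-\frac2{\xi_\lambda'}+\frac{\xi_\lambda''}{(\xi_\lambda')^2}-\log\frac{\xi_\lambda''}{\xi_\lambda'},\\
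Q(\lambda)=2\xi_\lambda''(\xi_\lambda''-\xi_\lambda')-\xi_\lambda'\xi_\lambda''',
\qquad
S(\lambda)=3(\xi_\lambda''')^2-2\xi_\lambda''\xi_\lambda'''' .
\end{gather*}
Once expanded, $Q$ and $S$ are the quadratic polynomials with the same names in \cite{AZ}. Let
\[
\Delta=s^2-6(p-1)s+(p-1)(p+7).
\]
We check in Section~\ref{s4} that, when $p>2$ and $\Delta>0$, each of $Q$ and $S$ has two roots in $(0,1)$. Those of $Q$ are denoted $\lambda_1^*<\lambda_2^*$, and the smaller root of $S$ is denoted $\lambda_{2\to1F}$.

\begin{theorem}\label{t2}
Let $s\ge p>2$. The model is 1-RSB for every $\lambda\in[0,1]$ if and only if either $\Delta\le0$, or $\Delta>0$ and $\Psi(\lambda_1^*)<0$.
\end{theorem}

\begin{theorem}\label{t3}
Let $s>p>2$, and suppose that $\Delta>0$, $\Psi(\lambda_1^*)>0$ and $\Psi(\lambda_{2\to1F})\le0$. There are $0<\lambda_{1\to2}<\lambda_{2\to1}<1$ such that the model is
\begin{enumerate}
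\item[(i)] 1-RSB for $\lambda\in[0,\lambda_{1\to2}]\cup[\lambda_{2\to1},1]$,
\item[(ii)] 2-RSB for $\lambda\in(\lambda_{1\to2},\lambda_{2\to1})$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t4}
Let $s>p>2$, and suppose that $\Delta>0$, $\Psi(\lambda_1^*)>0$ and $\Psi(\lambda_{2\to1F})>0$. There are $\lambda_{1\to2}$, $\lambda_{2\to2F}$ and $\lambda_{2\to1}$ with $0<\lambda_{1\to2}<\lambda_{2\to2F}<\lambda_{2\to1F}<\lambda_{2\to1}<1$ such that the model is
\begin{enumerate}
\item[(i)] 1-RSB for $\lambda\in[0,\lambda_{1\to2}]\cup[\lambda_{2\to1},1]$,
\item[(ii)] 2-RSB for $\lambda\in(\lambda_{1\to2},\lambda_{2\to2F}]$,
\item[(iii)] 2-FRSB for $\lambda\in(\lambda_{2\to2F},\lambda_{2\to1F})$,
\item[(iv)] 1-FRSB for $\lambda\in[\lambda_{2\to1F},\lambda_{2\to1})$.
\end{enumerate}
\end{theorem}

\begin{remark}
These statements differ from the printed ones in two details. First, \cite[Theorem 4]{AZ} lists each transition point under both adjacent phases, and \cite[Theorem 1]{AZ} lists $\bar\lambda_{1\to1F}$ under 1-FRSB. Those listings require degenerate forms of the phases, such as a strictly increasing part of length zero. We give the exact type at each such point. Second, \cite[Definition 3]{AZ} writes $m\in(0,1)$ for the constant value of a 1-FRSB density. This must be read as $m>0$; see Remark~\ref{r:m}.
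\end{remark}

We close the introduction with earlier work and an account of the method. The phases were predicted by Crisanti and Leuzzi \cite{CL1,CL2}. The sign of $\Psi$ separates the pure-like mixtures of Auffinger and Ben Arous \cite{ABA} from the full ones. Jagannath and Tobasco \cite{JT} recast the minimization as an obstacle problem. They showed that the sign of $((\xi'')^{-1/2})''$ constrains the contact set, interpreted the sign of $\Psi$ as a second-order condition at the endpoint, and gave a criterion for a $2+s$ model to be 1-RSB. Our Lemma~\ref{l:zero} is a variant of their Theorem 1.13, and the last part of Proposition~\ref{p:concave} is close to their Theorem 1.25. Auffinger and Zeng \cite{AZe} constructed 2-RSB examples, and Zhou \cite{Zh} extended the criteria of \cite{AZ} to mixtures with more terms.

The proof in \cite{AZ} treats each phase through its own ansatz. It compares the zeros of four transcendental functions and differentiates implicit equations along the phase boundaries. Here we fix the mixture $x^p+x^s$ and solve the problem on $[0,L]$, where $\lambda=1/(1+L^{s-p})$. This has two benefits.
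\begin{itemize}
\item The 1-RSB candidate moves monotonically with $L$ as long as $\Psi$ keeps its sign (Lemma~\ref{l:mono}). This determines the 1-RSB region.
\item Solutions can be cut and glued at contact points. The 1-FRSB and 2-FRSB phases of Theorem~\ref{t4} then come from the proposition that proves Theorem~\ref{t1}. The 2-RSB phase is obtained by elimination, so its equations are never needed.
\end{itemize}
Cutting a model at contact points is an idea of Subag \cite{Su}, developed further by Huang and Sellke \cite{HS}. The zero count in Lemma~\ref{l:mono} is in the spirit of the Tait--Kneser theorem on nested osculating curves \cite{GTT}; a related sign, at a point of interior tangency, is computed in \cite[Section 4.1]{AZ}. The function $\Phi$ below is called $h_1^2$ in \cite{AZ}, where its derivative is also factored. Apart from Theorem~\ref{t:CS} and one use of the Hermite--Lindemann theorem, we prove everything we use.

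Section~\ref{s2} develops the tools for a general polynomial mixture. Section~\ref{s3} treats $p=2$, and Section~\ref{s4} treats $p>2$.

\section{Rescaling and boundaries}\label{s2}

\subsection{From the mixing parameter to a length}
The map $\nu\mapsto\varphi(x)=\nu([x,1])$ identifies $\mathcal K$ with the positive, continuous, concave, nonincreasing functions on $[0,1]$. The right derivative of $\varphi$ is $-\gamma$.

\begin{theorem}[{\cite[Theorems 1 and 2]{CS}}]\label{t:CS}
Let $\xi\ne0$ be a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. Then $\mathcal Q$ has a unique minimizer in $\mathcal K$. Given $\nu\in\mathcal K$, define $g$ by $g''=\varphi^{-2}-\xi''$ and $g'(0)=g(1)=0$. Then $\nu$ is the minimizer if and only if $g'(1)=0$, $g\ge0$, and the measure on $[0,1)$ with distribution function $\gamma$ is carried by $\{g=0\}$.
\end{theorem}

The minimizer also satisfies $g(0)=0$. Otherwise, let $q>0$ be the first zero of $g$. Then $\varphi$ is constant on $[0,q]$, so $g'$ is concave there. Since $g'(0)=g'(q)=0$, we get $g'\ge0$ on $[0,q]$, which contradicts $g(0)>g(q)$.

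From now on, a \emph{mixture} is a polynomial $\xi$ as in Theorem~\ref{t:CS} of degree at least $3$. For a positive continuous function $\varphi$ on $[0,L]$, let
\[
g_\varphi(x)=\int_0^x(x-t)\big(\varphi(t)^{-2}-\xi''(t)\big)\,dt .
\]
Put $\psi=(\xi'')^{-1/2}$, allowing $\psi(0)=+\infty$. Then $g_\varphi''$ has the sign of $\psi-\varphi$. We call $\varphi$ a \emph{solution on $[0,L]$} if it is concave and nonincreasing, and
\[
g_\varphi\ge0,\qquad g_\varphi(L)=g_\varphi'(L)=0,\qquad
\varphi\text{ is affine on every interval where }g_\varphi>0 .
\]
This holds exactly when $L^{-1}\xi(L)^{1/2}\varphi(Lx)$ is a solution on $[0,1]$ for the mixture $\xi(Lx)/\xi(L)$. By Theorem~\ref{t:CS}, there is therefore a unique solution $\varphi_L$ on $[0,L]$, and it represents the Parisi measure of $\xi(Lx)/\xi(L)$. For $\xi(x)=x^p+x^s$ with $s>p$,
\begin{equation}\label{e:scale}
\frac{\xi(Lx)}{\xi(L)}=\xi_{\Lambda(L)}(x),\qquad \Lambda(L)=\frac1{1+L^{s-p}},
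\end{equation}
and $\Lambda$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

At every zero $q\in[0,L]$ of $g=g_{\varphi_L}$ we have $g'(q)=0$ and $g''(q)\ge0$. The definition thus gives the following \emph{cutting property}. If $0<q<L$ and $g(q)=0$, then the restriction of $\varphi_L$ to $[0,q]$ is $\varphi_q$, and $\varphi_L(q+\cdot)$ is the solution on $[0,L-q]$ for the mixture $\xi(q+x)-\xi(q)-\xi'(q)x$.

\subsection{The 1-RSB criterion}
Fix a mixture $\xi$. For $L>0$ set
\[
k=\frac{L\xi'(L)}{\xi(L)}\in(2,\deg\xi],\qquad r=\frac{L\xi''(L)}{\xi'(L)}>1 .
\]
For $\varphi(x)=\kappa(1+z(1-x/L))$ with $\kappa>0$ and $z\ge0$, the equations $g_\varphi'(L)=g_\varphi(L)=0$ amount to
\[
\kappa^2=\frac{L}{(1+z)\xi'(L)},\qquad J(z)=\frac1k .
\]
They determine $\kappa$ and $z$ as smooth functions of $L$, with $z$ positive and bounded. Call the resulting strictly decreasing affine function $\ell_L$, and let
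\[
G_L=g_{\ell_L},\qquad R=\{L>0: G_L\ge0\text{ on }[0,L]\}.
\]
Thus $\varphi_L$ is affine if and only if $L\in R$. In that case $\varphi_L=\ell_L$ and the model is 1-RSB. We have
\begin{equation}\label{e:ends}
G_L''(0)=\frac{\xi'(L)}{(1+z)L}-\xi''(0),\qquad
G_L''(L)=\frac{\xi'(L)}L\,(1+z-r).
\end{equation}
Define
\[
\Phi(L)=1-\frac1r-\log r+\frac{(r-1)^2}{rk}=\frac{(r-1)^2}{r}\big(J(z)-J(r-1)\big).
\]
Since $J$ decreases, $G_L''(L)$ has the sign of $-\Phi(L)$.

As $L\to0$ or $L\to\infty$, the pair $(k,r)$ tends to $(n,n-1)$, where $n$ is respectively the lowest or the highest exponent in $\xi$. So $\Phi$ tends to $2(n-2)/n-\log(n-1)$. This expression vanishes at $n=2$ and has derivative $-(n-2)^2/(n^2(n-1))$. Hence
\begin{equation}\label{e:limits}
\Phi(\infty)<0,\qquad \Phi(0+)\le0,\qquad \Phi(0+)=0\iff\xi''(0)>0 .
\end{equation}

The next lemma is the main step.

\begin{lemma}\label{l:mono}
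For $0<x<L$, both $\partial_LG_L(x)$ and $\partial_LG_L''(0)$ have the sign of $-\Phi(L)$.
\end{lemma}

\begin{proof}
Let $h(x)=\partial_LG_L(x)$. Differentiating $G_L(0)=G_L'(0)=G_L(L)=G_L'(L)=0$ in $L$ gives
\[
h(0)=h'(0)=h(L)=0,\qquad h'(L)=-G_L''(L).
\]
Moreover $h''=-2\ell_L^{-3}\,\partial_L\ell_L$, and $\partial_L\ell_L$ is affine in $x$. If it vanishes identically, then $h=0$ and $\Phi(L)=0$. If not, Rolle's theorem allows $h$ at most three zeros in $[0,L]$, counted with multiplicity. These must be a double zero at $0$ and a simple zero at $L$. So on $(0,L)$ the function $h$ has the sign of $h''(0)$, and also that of $-h'(L)=G_L''(L)$.
\end{proof}

\begin{lemma}\label{l:R}
The set $R$ has the following properties.
\begin{enumerate}
\item[(i)] It is closed in $(0,\infty)$, and $\Phi\le0$ on $R$.
\item[(ii)] If $u\in R\cup\{0\}$, $L>u$ and $\Phi\le0$ on $(u,L]$, then $L\in R$.
\item[(iii)] It contains all sufficiently large $L$.
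\end{enumerate}
\end{lemma}

\begin{proof}
(i) Closedness follows from continuity, and $L\in R$ forces $G_L''(L)\ge0$.

(ii) For $0<x<L$, Lemma~\ref{l:mono} gives $G_L(x)\ge G_{\max(u,x)}(x)\ge0$.

(iii) By \eqref{e:limits}, there is $M$ with $\Phi<0$ on $[M,\infty)$. For $M\le x\le L$ we get $G_L(x)\ge G_x(x)=0$. On $[0,M]$ we have $G_L''\ge\xi'(L)/((1+z)L)-\xi''(M)$, which is positive for large $L$. Then $G_L\ge0$ on $[0,M]$ as well.
\end{proof}

In particular, $R=(0,\infty)$ if and only if $\Phi\le0$ everywhere. For $\xi=x^n$ with $n\ge3$, the function $\Phi$ is a negative constant, so these pure models are 1-RSB. For $\xi=x^2$, the constant $\varphi=2^{-1/2}$ gives $g=0$ in Theorem~\ref{t:CS}, so this model is RS. This settles $\lambda\in\{0,1\}$ in all four theorems.

\begin{lemma}\label{l:T}
If $\xi$ is not a monomial, then $\Phi'(L)$ has the sign of
\begin{equation}\label{e:T}
T(L):=\tfrac12\psi^3\big[L\xi'\xi'''-2\xi''(L\xi''-\xi')\big]=-\int_0^Lt\,\xi'(t)\psi''(t)\,dt ,
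\end{equation}
where the functions in the middle expression are evaluated at $L$.
\end{lemma}

\begin{proof}
We have $Lk'=k(1+r-k)$ and $Lr'=L^2\xi'''/\xi'-r(r-1)$. The chain rule gives
\[
L\Phi'=\frac{(r-1)(1+r-k)}{r^2k}\Big(\frac{L^2\xi'''}{\xi'}-2r(r-1)\Big).
\]
The last factor is a positive multiple of $T$. Also $k(1+r-k)>0$, since it is the variance of the exponent when the monomials of $\xi$ are weighted by their values at $L$. This proves the claim about the sign.

For the integral formula, put $v=\xi'\psi$. From $2\xi''\psi'=-\xi'''\psi$ we get $T=v-Lv'$ and $v''=\xi'\psi''$. Thus $T'=-L\xi'\psi''$. Finally $T(0+)=0$, because $v$ and $Lv'$ are $O(L^{n/2})$, where $n$ is the lowest exponent in $\xi$.
\end{proof}

Note that $4\psi''=\psi^5\big(3(\xi''')^2-2\xi''\xi''''\big)$. So for $\xi=x^p+x^s$ with $s>p$ and $\lambda=\Lambda(L)$, the scaling \eqref{e:scale} gives
\begin{equation}\label{e:dict}
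\Phi(L)=\Psi(\lambda),\qquad
\operatorname{sgn}T(L)=-\operatorname{sgn}Q(\lambda),\qquad
\operatorname{sgn}\psi''(L)=\operatorname{sgn}S(\lambda).
\end{equation}

\subsection{Mixtures with one interval of concavity}
Every $p+s$ model with a nontrivial phase diagram will turn out to satisfy the following condition:
\begin{equation}\tag{H}\label{H}
\psi''<0\text{ on }(c,d)\quad\text{and}\quad\psi''>0\text{ on }(0,c)\cup(d,\infty),
\qquad\text{for some }0\le c<d<\infty .
\end{equation}
Monomials do not satisfy it, so Lemma~\ref{l:T} applies whenever it holds.

\begin{proposition}\label{p:R}
Assume \eqref{H}. If $c>0$, assume also that $\Phi$ takes a positive value. Then there are $c\le a<b\le f<\infty$, with $b>d$, such that
\[
\Phi>0\text{ on }(a,b),\qquad \Phi<0\text{ on }(0,a)\cup(b,\infty),\qquad R=(0,a]\cup[f,\infty).
\]
If $c=0$, then $a=0$.
\end{proposition}

\begin{proof}
By \eqref{e:T}, the function $T$ starts from $0$, decreases on $(0,c)$, increases on $(c,d)$ and decreases on $(d,\infty)$, each time strictly. If $c=0$, then $\psi$ is concave near $0$, hence bounded there, and so $\xi''(0)>0$. Then $\Phi(0+)=0$, and $\Phi>0$ on $(0,d]$.

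So in all cases $\Phi$ takes a positive value. By \eqref{e:limits}, $T$ is positive somewhere and negative at some later point. Hence there are $c\le\alpha<d<\beta<\infty$ such that $T>0$ on $(\alpha,\beta)$ and $T<0$ on $(0,\alpha)\cup(\beta,\infty)$. Together with \eqref{e:limits}, this gives the stated signs of $\Phi$, with $\alpha\le a<\beta<b$.

By Lemma~\ref{l:R}, the set $R$ contains $(0,a]$ and misses $(a,b)$. By the same lemma, $R\cap[b,\infty)$ is closed and nonempty, and contains every number larger than one of its elements.
\end{proof}

\begin{lemma}\label{l:zero}
Assume \eqref{H} and let $L>0$. The zero set of $g=g_{\varphi_L}$ is $\{0\}\cup[q_1,q_2]\cup\{L\}$ for some $0\le q_1\le q_2\le L$, with $q_1=0$ if $c=0$. The solution $\varphi_L$ is affine on $[0,q_1]$ and on $[q_2,L]$. If $q_1<q_2$, then $\varphi_L=\psi$ on $[q_1,q_2]$, and $[q_1,q_2]\subset[c,d]$.
\end{lemma}

\begin{proof}
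Let $(u,v)$ be a component of $\{g>0\}$. The function $w=\psi-\varphi_L$ has the sign of $g''$, so it is nonnegative at $u$ and $v$. As $g$ is not convex on $[u,v]$, the minimum of $w$ over $[u,v]$ is negative and is attained at an interior point $y$. Since $\varphi_L$ is affine near $y$, we have $\psi''(y)\ge0$. Thus $y\ge d$ or $0<y\le c$.

Suppose $y\ge d$. Then $w$ is convex on $[y,L]$ and $w(y)<0\le w(v)$, so $g''>0$ on $(v,L)$. Because $g'(v)=g'(L)=0$, this forces $v=L$. In the same way, $y\le c$ forces $u=0$.

So every component ends at $L$ or, if $c>0$, starts at $0$. This gives the form of the zero set. If $q_1<q_2$, then $g''=0$ on $[q_1,q_2]$, so $\psi$ coincides there with the concave function $\varphi_L$.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{s3}

We prove the result for every mixture satisfying \eqref{H} with $c=0$, since this generality is needed again in Section~\ref{s43}.

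\begin{proposition}\label{p:concave}
Assume \eqref{H} with $c=0$, and let $f>d$ be as in Proposition~\ref{p:R}.
\begin{enumerate}
\item[(i)] If $L\ge f$, then $\varphi_L$ is affine.
\item[(ii)] If $d<L<f$, there is $q\in(0,d]$ such that $\varphi_L=\psi$ on $[0,q]$ and $\varphi_L$ is affine on $[q,L]$.
\item[(iii)] If $L\le d$, then $\varphi_L=\psi$ on $[0,L]$.
\end{enumerate}
Moreover, $G_L''(0)\le0$ if and only if $L\le f$, and $\varphi_L(0)=\psi(0)$ for all $L\le f$.
\end{proposition}

\begin{proof}
Here $R=[f,\infty)$, which is (i). In (ii) the solution is not affine, so Lemma~\ref{l:zero} applies with $0=q_1<q_2\le d$. In (iii) the function $\psi$ is a solution, because $g_\psi=0$.

We next show that $G_L''(0)>0$ implies $L\in R$. In this case $w=\psi-\ell_L$ is positive at $0$, concave on $[0,d]$ and convex on $[d,\infty)$. If $w(y)<0$ for some $y<d$, then $w<0$ on $[y,d]$. It follows that $\{w<0\}$ is an interval. So on $[0,L]$ the function $G_L'$ is successively nondecreasing, decreasing and nondecreasing. It vanishes at $0$ and $L$, so it is first nonnegative and then nonpositive. Since $G_L(0)=G_L(L)=0$, we obtain $G_L\ge0$.

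Consequently $G_L''(0)\le0$ for $L<f$. On the other hand $G_f''(0)\ge0$, because $f\in R$. By continuity $G_f''(0)=0$, that is, $\varphi_f(0)=\psi(0)$. Finally $\Phi<0$ on $(f,\infty)$, so Lemma~\ref{l:mono} gives $G_L''(0)>0$ for $L>f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $\xi=x^2+x^s$ and $\lambda=\Lambda(L)$, so that $k=\xi_\lambda'(1)$. From the definition of $S$ and from \eqref{e:ends},
\begin{gather*}
S(\lambda)=s(s-1)(s-2)(1-\lambda)\big[s^2(s-1)-(s-2)(s^2+s+6)\lambda\big],\\
\frac{L^2}{\xi(L)}\,G_L''(0)=\frac{s(1-\lambda)-2\lambda z}{1+z}.
\end{gather*}
Note that $(s-2)(s^2+s+6)=s^2(s-1)+4(s-3)$.

If $s\ge4$, then by \eqref{e:dict} condition \eqref{H} holds with $c=0$ and $\Lambda(d)=\bar\lambda_{1F\to F}$. The last sentence of Proposition~\ref{p:concave} shows that $\Lambda(f)=\bar\lambda_{1\to1F}$. Since $-\psi'$ is positive and strictly increasing on $(0,d]$, items (i)--(iii) of that proposition are items (i)--(iii) of the theorem.

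If $s=3$, then $\bar\lambda_{1F\to F}=1$ and $\psi''>0$ on $(0,\infty)$. By Lemma~\ref{l:T} and \eqref{e:limits}, $\Phi<0$ everywhere, so $R=(0,\infty)$. Thus $G_L''(0)\ge0$ for all $L$. This quantity is strictly increasing in $L$ by Lemma~\ref{l:mono}, so it is always positive, and $\bar\lambda_{1\to1F}=1$.
\end{proof}

\section{The models with $p,s>2$}\label{s4}

If $s=p$, the model is pure and $\Delta=1-4(p-1)(p-2)<0$, in agreement with Theorem~\ref{t2}. So let $s>p>2$ and $\xi=x^p+x^s$.

\subsection{The 1-RSB phase}
Expanding $Q$ gives
\[
Q(\lambda)=p^2(p-1)(p-2)\lambda^2-psB\,\lambda(1-\lambda)+s^2(s-1)(s-2)(1-\lambda)^2,
\]
where $B=\Delta+2ps-3p-3s+3>\Delta$. The discriminant is $p^2s^2(s-p)^2\Delta$. If $\Delta\le0$, then $Q\ge0$. If $\Delta>0$, then $B>0$, so $Q$ has two roots $\lambda_1^*<\lambda_2^*$ in $(0,1)$ and is negative exactly between them.

\begin{proof}[Proof of Theorem \ref{t2}]
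By Lemma~\ref{l:R}, the model is 1-RSB for all $\lambda$ if and only if $\Psi\le0$ on $(0,1)$. By Lemma~\ref{l:T} and \eqref{e:dict}, $\Psi'$ has the sign of $Q$ on $(0,1)$. Also $\Psi(1)=\Phi(0+)<0$.

If $\Delta\le0$, then $\Psi$ is nondecreasing, hence negative. If $\Delta>0$, then the maximum of $\Psi$ is attained at $\lambda_1^*$ or at $1$, so the condition becomes $\Psi(\lambda_1^*)\le0$.

It remains to exclude equality. The number $\lambda_1^*$ is algebraic, so $\Psi(\lambda_1^*)$ is an algebraic number minus $\log r$, with $r>1$ algebraic. By the Hermite--Lindemann theorem \cite[Chapter 1]{Ba}, the logarithm of an algebraic number other than $0$ and $1$ is transcendental. Hence $\Psi(\lambda_1^*)\ne0$.
\end{proof}

For the rest of the paper, assume that $\Delta>0$ and $\Psi(\lambda_1^*)>0$. Since $Q$ takes negative values in $(0,1)$, so does $S$, by \eqref{e:T} and \eqref{e:dict}. But $S$ has degree at most two, and
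\[
S(0)=s^3(s-1)^2(s-2)>0,\qquad S(1)=p^3(p-1)^2(p-2)>0 .
\]
So $S$ has two simple roots in $(0,1)$. Therefore \eqref{H} holds with $c>0$ and $\Lambda(d)=\lambda_{2\to1F}$. Let $a$, $b$ and $f$ be given by Proposition~\ref{p:R}, and define
\[
\lambda_{1\to2}=\Lambda(f),\qquad \lambda_{2\to1}=\Lambda(a).
\]
The identity $R=(0,a]\cup[f,\infty)$ is item (i) of both Theorem~\ref{t3} and Theorem~\ref{t4}. Since $d<b$, we also have
\begin{equation}\label{e:ad}
\Psi(\lambda_{2\to1F})>0\iff\Phi(d)>0\iff a<d .
\end{equation}

\subsection{The 2-RSB phase}

\begin{lemma}\label{l:alt}
Let $a<L<f$, and let $q_1,q_2$ be as in Lemma~\ref{l:zero}. Either the model is 2-RSB, or $a=q_1<q_2\le d$.
\end{lemma}

\begin{proof}
The solution $\varphi_L$ is not affine. If $q_1=q_2$, it therefore consists of two affine pieces with different slopes. By the cutting property the first piece is $\ell_{q_1}$, whose slope is negative. So the model is 2-RSB.

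If $q_1<q_2$, then $0<c\le q_1<q_2\le d$. By the cutting property, $q_1\in R$ and $\ell_{q_1}(q_1)=\psi(q_1)$. The latter says that $G_{q_1}''(q_1)=0$, so $\Phi(q_1)=0$. As $q_1\in R$ and $q_1<f$, we have $q_1\le a$. Since $\Phi<0$ on $(0,a)$, it follows that $q_1=a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(ii)]
By \eqref{e:ad} we have $a\ge d$, which rules out the second alternative of Lemma~\ref{l:alt}.
\end{proof}

\subsection{The 1-FRSB and 2-FRSB phases}\label{s43}

\begin{proof}[Proof of Theorem \ref{t4}(ii)--(iv)]
Now $c\le a<d$ by \eqref{e:ad}. Consider the mixture
\[
\tilde\xi(x)=\xi(a+x)-\xi(a)-\xi'(a)x ,
\]
and mark the objects attached to it with a tilde. Since $\tilde\psi=\psi(a+\cdot)$, it satisfies \eqref{H} with $\tilde c=0$ and $\tilde d=d-a$. So Proposition~\ref{p:concave} applies to it. Put $e=a+\tilde f>d$ and $\lambda_{2\to2F}=\Lambda(e)$.

\emph{Step 1: the solution for $a<L\le e$.} Define
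\[
\varphi=\ell_a\ \text{ on }[0,a],\qquad \varphi=\tilde\varphi_{L-a}(\cdot-a)\ \text{ on }[a,L].
\]
Both pieces equal $\psi(a)$ at $a$: the first because $\Phi(a)=0$, the second by Proposition~\ref{p:concave}. Both are solutions of their own problems. Hence $g_\varphi$ is the concatenation of their two functions $g$, and $\varphi$ has every property of a solution, except possibly concavity at $a$.

To check this, note that $g_\varphi\ge0$ and $g_\varphi(a)=g_\varphi'(a)=0$. So $\psi-\varphi$, which vanishes at $a$ and has the sign of $g_\varphi''$, cannot be negative throughout an interval $(a-\varepsilon,a)$ or $(a,a+\varepsilon)$. Therefore
\[
\varphi'(a-)\ge\psi'(a)\ge\varphi'(a+),
\]
and $\varphi=\varphi_L$. By Proposition~\ref{p:concave}, the model is 1-FRSB for $a<L\le d$ and 2-FRSB for $d<L<e$. These are items (iv) and (iii).

\emph{Step 2: $e<f$.} By Step 1, $g=g_{\varphi_e}$ vanishes to order at least two at $0$, $a$ and $e$, and $g''(a)=0$. By Rolle's theorem, $g'$ has zeros $0<y_1<a<y_2<e$. Then $g''$ vanishes in each of the four open intervals between them, and also at $a$. If $\varphi_e$ were affine, the smooth function $\psi-\varphi_e$ would have five zeros in $(0,e)$, so $\psi''$ would have three. This contradicts \eqref{H}. Hence $e\notin R$, and so $e<f$.

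\emph{Step 3: the solution for $e\le L<f$.} Suppose that the second alternative of Lemma~\ref{l:alt} holds. By the cutting property, $\varphi_L(a+\cdot)=\tilde\varphi_{L-a}$. This function agrees with $\tilde\psi$ near $0$, so it is not affine. Since $L-a\ge\tilde f$, this contradicts Proposition~\ref{p:concave}(i). The model is therefore 2-RSB, which is item (ii).

Finally, $0<a<d<e<f<\infty$ gives the stated order of the four constants.
\end{proof}

\begin{remark}\label{r:m}
In the 1-FRSB phase of Theorem~\ref{t4}, the constant value of $\gamma_P$ is $m=\xi(L)^{1/2}|\ell_a'|$. With $z$ and $r$ evaluated at $a$, we have $1+z=r>p-1$, and so
\[
m^2=\frac{\xi(L)}{\xi(a)}\Big(\log(1+z)-\frac z{1+z}\Big)>\log(p-1)-1 .
\]
Thus $m>1$ whenever this phase occurs with $p\ge9$.
\end{remark}

\end{document}
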